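\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mbd}{\mathbf{d}}
\newcommand{\mbs}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{Optimal Adversarial Procurement\\ When Provers Anticipate the Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blockchain that outsources proving must weigh its payments to provers against a penalty $C$ for receiving no proof. Bahrani, Neuder and Weinberg achieve loss $O(\log(C)/\tau)$ when a fraction $\tau$ of the provers is honest and ignores the adversary. We study honest provers who best respond to the adversary. They can then be driven out of the market, and the mechanism recommended in that work loses the entire penalty.

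We find the optimal mechanism for large markets. With risk-neutral provers, unit proving costs and nonnegative payments, the optimal worst-equilibrium loss converges to exactly $1+\ln C$ as the numbers of honest and Byzantine provers grow, \emph{at any relative rate}. This is also the cost of the best symmetric equilibrium with no adversary. Exactly one anonymous reward schedule attains it, and that schedule solves the Stein--Chen equation. Its guarantee extends to no-regret learners facing an adaptive adversary. Among anonymous schedules facing unlimited Sybils, we also find the exact optimum for every number of honest provers, and show that the optimal large-market competitive ratio for unknown costs is $e$. Finally, we determine the large-market optimum for every bounded monotone penalty over finitely many tasks.
\end{abstract}

\section{Introduction}

Validity proofs let a blockchain check a computation without repeating it. The chain still needs somebody to produce each proof, and it stalls if nobody does. Bahrani, Neuder and Weinberg~\cite{bnw}, henceforth BNW, turned this concern into a mechanism design problem. Each of $n$ provers can produce a proof at cost $1$. Of these, $h$ are honest and $a=n-h$ are Byzantine. The protocol pays according to who delivers and suffers a penalty $C$ if no proof arrives. BNW show that a leader backed by a randomizing committee keeps payments plus penalty at $O(\log(C)/\tau)$, where $\tau=h/n$.

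\medskip\noindent\textbf{Provers who notice the adversary.}
That guarantee concerns a one-off attack. Honest provers play an equilibrium of the game without an adversary, and the attack takes them by surprise. BNW leave provers who respond to the threat as an open direction, along with provers whose costs are private.

The distinction matters because a prover market runs every slot and its participants see what they earn. An adversary can deliver many proofs for a long time, dilute the rewards until honest provers leave, and then withhold whenever it likes. This is how a chain comes to depend on a single supplier, the outcome that a prover market is meant to prevent. It is also the more serious threat in an open system, where identities are free and $\tau$ may be arbitrarily small.

\medskip\noindent\textbf{The design problem.}
Paying every deliverer its cost prevents dilution, but lets the adversary run up the bill. Sharing a fixed prize caps the bill, but permits dilution. A large bonus for lone deliverers attracts honest provers when the adversary sometimes withholds, but the adversary may collect the bonus itself. It is not clear in advance that any rule escapes all three problems with a loss smaller than a power of $C$.

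\medskip\noindent\textbf{Our work.}
We show that one rule escapes them at no extra cost. When $x$ proofs arrive, pay each deliverer
\begin{equation}\label{eq:rstar}
r^*(x)=\int_0^1 C^{1-t}\,t^{x-1}\,dt .
\end{equation}
Under this rule, in every outcome, payments plus penalty equal $1+(\ln C)\,r^*(x+1)$. The last factor is the reward that one more prover would have earned by delivering. The adversary can therefore hurt the protocol only by making entry profitable. Competition pushes the entrant's expected reward down to the cost of a proof, and so pushes the loss down to $1+\ln C$.

\subsection{Summary of results}

\textbf{Our main result determines the optimal loss, and the optimal anonymous rule, for large markets in which honest provers respond to the adversary.} We keep BNW's risk-neutral provers, their nonnegative payment rules and their protocol cost. We evaluate a rule at its worst equilibrium against its worst adversary (Section~\ref{sec:model}). For all $a,h\ge1$ and $C>1$, Theorem~\ref{thm:main} gives
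\[
1+a\bigl(1-C^{-1/a}\bigr)\;\le\;\opt(a,h,C)\;\le\;1+(h+1)\bigl(C^{1/(h+1)}-1\bigr).
\]
Both sides converge to $1+\ln C$ as $a,h\to\infty$. The lower bound covers every payment rule, including those that single out particular provers. The upper bound uses a \emph{schedule}: a rule that pays only deliverers, each an amount determined by their number. The honest fraction appears in neither bound. In the same model, BNW's designated rule loses $C$, and every lottery loses $\Omega(\sqrt C)$ against enough identities (Examples~\ref{ex:designated} and~\ref{ex:lottery}).

The schedule $r^*$ needs to know neither $a$ nor $h$. For $h>\ln C$ it loses at most $(1+\ln C)/(1-\ln C/h)$, and it is the only schedule that is optimal in the limit (Theorem~\ref{thm:poisson}). The same bound holds on average over time when provers use no-regret learning against an adaptive adversary (Theorem~\ref{thm:learning}). As $h\to\infty$ and $\tau\to0$, neither an auction nor a secretly chosen committee can improve on $1+\ln C$, provided that payments are nonnegative and there is a single round of deliveries (Theorem~\ref{thm:interactive}).

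We then remove the main simplifying assumptions in turn.
\begin{itemize}
\item \emph{Few honest provers.} For every $h$ and $C$ we find the optimal schedule against unlimited Sybils, and its exact loss. That loss is $O(\log C)$ if and only if $h=\Omega(\log C)$ (Theorem~\ref{thm:exact}).
\item \emph{Unknown costs.} In large markets, the schedule $Ce^{-x}$ is within a factor $e$ of the optimum for a designer who knows the proving cost. No schedule has a smaller ratio (Theorem~\ref{thm:unknown}).
\item \emph{One-off attacks.} BNW's threat model and ours are incomparable. If $C\to\infty$, $n/\ln C\to\infty$, and $\tau$ is bounded away from $0$ and $1$, a single schedule loses at most $(1+o(1))\ln(C)/\tau$ in both. This is optimal already for theirs (Theorem~\ref{thm:both}).
\item \emph{Several tasks.} For every bounded monotone penalty, the large-market optimum equals the cost of buying the best Poisson-distributed supply with no adversary (Theorem~\ref{thm:general}).
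\end{itemize}

\subsection{Related work}

The closest work is BNW~\cite{bnw}. Its precursor~\cite{anon} studies symmetric equilibria of the proving game without an adversary, which is the source of our benchmark. That game is a paid version of the volunteer's dilemma~\cite{diekmann}. Other work on prover and verifier markets studies decentralization and efficiency among strategic suppliers~\cite{garimidi,v3rified}, or bounties that deter a profit-seeking coalition from withholding~\cite{marsh}. Buterin~\cite{buterin} describes discouragement attacks, in which an attacker lowers others' rewards until they leave. Games whose selfish players respond to malicious ones appear in~\cite{babaioff,moscibroda}, and the use of no-regret play to obtain guarantees despite Byzantine players is due to Blum et al.~\cite{blum}.

Steeply decreasing rewards are not new. TrueBit~\cite{truebit} uses exponential decay to deter Sybils, and Mazorra and Della Penna~\cite{mazorra} show that halving the individual reward is the optimal Sybil-proof way to share a prize. Fox, Pai and Resnick~\cite{fox} resist censorship with a large tip for a proposer who is alone in including a transaction. Our contribution is to identify the schedule that minimizes payments plus penalty against an arbitrary adversary, with matching lower bounds.

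Our techniques also have precedents. The equation solved by $r^*$ is Chen's~\cite{chen}, and the interpolation in Theorem~\ref{thm:general} is Barbour's generator method~\cite{barbour}. Poisson recursions of this kind underlie Gairing's rule for covering games~\cite{gairing}, which is proportional to $r^*$ at $C=e$, and the congestion taxes of Paccagnan and Gairing~\cite{pg}. Bounding all equilibria by one pointwise inequality is standard in utility design~\cite{pcm}, which has been studied with defective agents~\cite{ferguson}, and in robust auction design~\cite{brooksdu}. In utility design, transfers are not part of the objective. Here the protocol bears every payment, including those made to the adversary.

\section{Model}\label{sec:model}

\noindent\textbf{Setup.}
There are $n=a+h$ provers, with $a,h\ge1$. Prover $i$ either delivers a proof ($d_i=1$) at cost $c_i\ge0$ or does not ($d_i=0$). Unless we say otherwise, $c_i=1$ and the liveness penalty is $C>1$. We write $X=\sum_i d_i$ and $\tau=h/n$.

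\medskip\noindent\textbf{Design space.}
A \emph{payment rule} specifies $p_i(\mbd)\ge0$ for each prover $i$ and delivery vector $\mbd$. A \emph{schedule} is a function $r:\{1,2,\dots\}\to[0,\infty)$, used as the anonymous rule $p_i(\mbd)=d_i\,r(X)$. A schedule needs no list of registered provers.

\medskip\noindent\textbf{Payoffs.}
Provers are risk neutral, with utility $u_i(\mbd)=p_i(\mbd)-c_id_i$. The protocol bears
\[
\cost(p,\mbd)=\sum_i p_i(\mbd)+C\cdot\one\{X=0\}.
\]
For a schedule this equals $K_r(X)$, where $K_r(0)=C$ and $K_r(x)=x\,r(x)$ for $x\ge1$.

\medskip\noindent\textbf{Prover incentives and protocol evaluation.}
The adversary controls a set $A$ of $a$ provers and is indifferent to money. The remaining provers, $H=[n]\setminus A$, are honest. This means only that they maximize expected utility given what everybody else actually does.

\begin{definition}[Steady state]
A \emph{steady state} of $p$ is a joint distribution of $(A,\mbd)$, with $|A|=a$, such that for every prover $i$ and $b\in\{0,1\}$,
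\begin{equation}\label{eq:steady}
\E\Bigl[\one\{i\in H\}\,\bigl(u_i(b,\mbd_{-i})-u_i(\mbd)\bigr)\Bigr]\le0 .
\end{equation}
\end{definition}

For example, fix $A$ and any distribution of $\mbd_A$, and let the honest provers play a Nash equilibrium against it. The definition also allows correlated play and uncertainty about who is corrupted.

\begin{definition}[Loss]
The \emph{loss} $L_{a,h}(p)$ is the supremum of $\E[\cost(p,\mbd)]$ over steady states, and $\opt(a,h,C)=\inf_p L_{a,h}(p)$. The loss of a schedule against unlimited Sybils is $L_{\infty,h}(r)=\sup_a L_{a,h}(r)$.
\end{definition}

\begin{remark}[\textbf{Relation to one-off attacks}]\label{rem:oneoff}
BNW let the designer choose a Nash equilibrium $\mbs\in[0,1]^n$ of the game without an adversary. Their \emph{one-off loss} is
\[
\ell(p,\mbs)=\max_{A,\mbd_A}\ \E_{\mbd_H\sim\mbs_H}[\cost(p,\mbd)].
\]
Our loss differs in two ways: honest provers react to the adversary, and the designer does not choose the equilibrium. As in BNW, delivery decisions are private until the slot closes, and delivered proofs cannot be suppressed.
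\end{remark}

\begin{remark}[\textbf{Who counts as honest}]
Our upper bounds on $L_{\infty,h}$ place no limit on $A$. Provers who collude, have high costs or make mistakes can all be counted in $A$. It suffices that some $h$ provers satisfy~\eqref{eq:steady}.
\end{remark}

\section{Results}\label{sec:results}

We first examine the two rules that BNW propose for practice.

\begin{example}[The designated rule]\label{ex:designated}
This rule pays nobody unless a designated leader delivers. Let the adversary corrupt the leader and deliver nothing. Every honest prover then strictly prefers not to deliver, and the cost is $C$. Hiding the corruption does not help much. Suppose $A$ is uniformly random, stays silent when it contains the leader, and delivers otherwise. BNW's rule pays less than $1$ to a leader who is not alone, so it is a steady state for no honest prover to deliver. Its cost is $(1-\tau)C$.
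\end{example}

\begin{example}[The lottery]\label{ex:lottery}
Let $r(x)=P/x$. If $P\le1$, it is a steady state for nobody to deliver. If $P>1$ and $a\ge2P$, let the adversary stay silent with probability $1/(2P)$ and deliver $a$ proofs otherwise. An honest deliverer expects at most $1/2+P/(a+1)<1$, whatever the other honest provers do. None of them delivers, and the cost is
\[
\frac{C}{2P}+P-\frac12\;\ge\;\sqrt{2C}-\frac12 .
\]
\end{example}

The second attack generalizes to every rule with small payouts, anonymous or not. Proof in Appendix~\ref{app:jackpot}.

\begin{lemma}[Jackpots are necessary]\label{lem:jackpot}
Suppose $P\ge1$ and $\sum_i p_i(\mbd)\le P$ for all $\mbd$. If $a\ge4P\lceil12P\ln(n+1)\rceil$, then $L_{a,h}(p)\ge C/(2P)$.
\end{lemma}

Against a large adversary, a rule with logarithmic loss must therefore be prepared to pay $\Omega(C/\log C)$ in one slot. Our main theorem shows that it can offer such a payment safely.

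\begin{theorem}[Optimal loss]\label{thm:main}
For all $a,h\ge1$ and $C>1$,
\[
1+a\bigl(1-C^{-1/a}\bigr)\;\le\;\opt(a,h,C)\;\le\;1+(h+1)\bigl(C^{1/(h+1)}-1\bigr).
\]
The upper bound is achieved by a schedule that does not depend on $a$. In particular, for fixed $C$, $\opt(a,h,C)\to1+\ln C$ as $\min\{a,h\}\to\infty$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, combines Lemma~\ref{lem:capped} and Theorem~\ref{thm:exact} below.

\begin{remark}[\textbf{The adversary adds nothing to the cost of symmetry}]
Suppose there is no adversary, each prover delivers independently with probability $s$, and each is paid exactly its cost. The protocol bears $ns+C(1-s)^n$, whose minimum tends to $\min_\theta\{\theta+Ce^{-\theta}\}=1+\ln C$. Theorem~\ref{thm:main} reaches this benchmark in every equilibrium and against any number of Byzantine provers.
\end{remark}

\subsection{The Poisson schedule}

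For $\theta>0$ let $q_\theta(x)=\int_0^1e^{\theta(1-t)}t^{x-1}\,dt$. This is positive and decreasing in $x$. Direct integration and integration by parts give
\begin{equation}\label{eq:q}
e^\theta=1+\theta q_\theta(1),\qquad x\,q_\theta(x)=1+\theta q_\theta(x+1)\quad(x\ge1).
\end{equation}

\begin{definition}[Poisson schedule]
The \emph{Poisson schedule} is $r^*=q_{\ln C}$, as in~\eqref{eq:rstar}.
\end{definition}

By~\eqref{eq:q}, it satisfies
\begin{equation}\label{eq:identity}
K_{r^*}(x)=1+(\ln C)\,r^*(x+1)\qquad\text{for all }x\ge0 .
\end{equation}
This is the Stein--Chen equation $\theta r(x+1)-x\,r(x)=\Phi(x)-\E\,\Phi(\Poi(\theta))$ for the penalty $\Phi(x)=C\cdot\one\{x=0\}$ and $\theta=\ln C$. To use it, we bound the reward of an entrant.

\begin{lemma}[Competition]\label{lem:competition}
Let $r$ be a nonincreasing schedule, and suppose that honest costs are at most $c$. In every steady state, $\E\,r(X+1)\le c+\E K_r(X)/h$.
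\end{lemma}

\begin{proof}
For honest $i$ we have $u_i(1,\mbd_{-i})\ge r(X+1)-c$. Also $\sum_{i\in H}u_i(\mbd)\le K_r(X)$. Sum~\eqref{eq:steady} over $i$ with $b=1$.
\end{proof}

\begin{theorem}[The Poisson schedule is uniquely optimal]\label{thm:poisson}
If $h>\ln C$, then
\[
L_{\infty,h}(r^*)\le\frac{1+\ln C}{1-(\ln C)/h},
\]
and the same holds for arbitrary honest costs in $[0,1]$. With unit costs, every schedule $r\ne r^*$ has $\inf_h L_{\infty,h}(r)>1+\ln C$.
\end{theorem}

Proof in Appendix~\ref{app:poisson}. Because~\eqref{eq:identity} holds outcome by outcome, provers need not know the adversary's strategy or reach an equilibrium. Consider $T$ slots with a fixed honest set and deliveries $\mbd^1,\dots,\mbd^T$. Let $K_T$ be the protocol's total cost. Let $g_i^t=u_i(1,\mbd^t_{-i})$ be the payoff to $i$ from delivering in slot $t$, and let $\Reg_i=\sum_t(g_i^t-u_i(\mbd^t))$ be its regret for not always delivering.

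\begin{theorem}[Learning provers]\label{thm:learning}
Use $r^*$, let $\theta=\ln C<h$, and suppose that honest costs lie in $[0,1]$.
\begin{enumerate}
\item[(i)] For every sequence of deliveries,
\[
K_T\le\frac{(1+\theta)T+\frac\theta h\sum_{i\in H}\Reg_i}{1-\theta/h}.
\]
\item[(ii)] Let $\eps\in(0,1]$ and $h>(1+\eps)\theta$. Suppose each honest prover delivers with probability $s_i^t$ using a private coin, where $s_i^1$ is arbitrary and $s_i^{t+1}$ is the point of $[0,1]$ closest to $s_i^t+\eps g_i^t/r^*(1)$. Against every adaptive adversary that does not see the current slot's coins,
\[
\E K_T\le\frac{\bigl(1+(1+2\eps)\theta\bigr)T+C/\eps}{1-(1+\eps)\theta/h}.
\]
\end{enumerate}
\end{theorem}

Proof in Appendix~\ref{app:learning}. An adversary can still flood the market until honest provers stop, and then cause a fault. The theorem bounds the total damage of all such episodes.

\subsection{Lower bounds}

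A general payment rule can concentrate its incentives on a few provers, and the adversary must decide whom to corrupt. We let a fixed point decide. Cap each prover's delivery probability at roughly a $1/(a+1)$ share of the total, and take an equilibrium of the capped game. At most $a$ provers are held back by the cap, so the adversary can play all of them.

\begin{lemma}[Capped equilibrium]\label{lem:capped}
Fix any payment rule, any costs, and $\eps>0$. There are independent delivery probabilities $\mbs$, with sum $\lambda$, such that
\begin{enumerate}
\item[(i)] $s_i\le z:=\min\{1,(\lambda+\eps)/(a+1)\}$ for all $i$;
\item[(ii)] $\E\,p_i(\mbd)\ge c_is_i$ for all $i$; and
\item[(iii)] all but at most $a$ provers are best responding.
\end{enumerate}
\end{lemma}

Proof in Appendix~\ref{app:main}. The resulting steady state has a fixed set $A$ and independent play. Hence Theorem~\ref{thm:main} also holds if the loss is defined by the worst Nash equilibrium.

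One might hope to do better outside BNW's design space, by collecting bids or choosing a committee in secret. In an \emph{interactive mechanism}, a trusted mediator with private randomness exchanges private messages with the provers, using finitely many rounds and finite alphabets. The provers then decide simultaneously whether to deliver. Payments are bounded and nonnegative, and may depend on everything that happened.

\begin{theorem}[Interaction does not help against many Sybils]\label{thm:interactive}
Let $h\ge2$. For every interactive mechanism there are an adversary, which secretly corrupts a uniformly random set of $a$ provers, and an equilibrium of the honest provers against it, with expected cost at least
\[
(1-\tau)\Bigl(1+(h-1)\bigl(1-C^{-1/(h-1)}\bigr)\Bigr).
\]
This tends to $1+\ln C$ as $h\to\infty$ and $\tau\to0$.
\end{theorem}

Proof in Appendix~\ref{app:interactive}.

\subsection{Few honest provers}

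When $h$ is small, it matters who delivered. Every honest deliverer is one fewer potential entrant. The worst steady states exploit this by making small delivery sets entirely honest and large ones entirely Byzantine. The following distributions describe them, with $k$ marking the switch.

\begin{definition}[Threshold distributions]\label{def:threshold}
For $\theta>0$ and $k\in\{0,\dots,h+1\}$, let
\[
b_k(x)=\begin{cases}\theta(1-x/h)&x<k,\\ \theta&x\ge k,\end{cases}
\qquad w_k(0)=1,\qquad w_k(x+1)=\frac{b_k(x)\,w_k(x)}{x+1}.
\]
Let $Z_{\theta,k}$ take each value $x\ge0$ with probability proportional to $w_k(x)$, and set
\[
\Lambda(\theta)=\max_{0\le k\le h+1}\Bigl\{\E Z_{\theta,k}+C\Pr[Z_{\theta,k}=0]\Bigr\}.
\]
\end{definition}

The distribution is Poisson for $k=0$ and binomial for $k=h+1$.

\begin{theorem}[Exact optimum against unlimited Sybils]\label{thm:exact}
For every $h\ge1$ and $C>1$,
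\[
\min_{\textnormal{schedules }r}L_{\infty,h}(r)=\min_{\theta>0}\Lambda(\theta).
\]
This value lies in $[U/2,\,U]$, where $U=1+(h+1)(C^{1/(h+1)}-1)$.
\end{theorem}

The proof, in Appendix~\ref{app:exact}, gives an optimal schedule by an explicit recursion. With one honest prover the loss is $\Theta(\sqrt C)$. As $C\to\infty$, it is $O(\log C)$ exactly when $h=\Omega(\log C)$.

\subsection{Unknown costs}

The Poisson schedule tolerates private costs, but it is tuned to an upper bound on them. Suppose now that the designer knows only $C$. By rescaling Theorem~\ref{thm:main}, a designer who knew that the common cost was $c\in(0,C)$ would face the large-market optimum
\[
\psi(c)=c\bigl(1+\ln(C/c)\bigr).
\]

\begin{theorem}[The optimal competitive ratio is $e$]\label{thm:unknown}
Let $r^\circ(x)=Ce^{-x}$. For every $c\in(0,C)$, if honest costs are at most $c$ and $h>e\ln(C/c)$, then
\[
L_{\infty,h}(r^\circ)\le\frac{e\,\psi(c)}{1-e\ln(C/c)/h}.
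\]
Conversely, for every schedule $r$ and every $\kappa\in(0,e)$, there is a common cost $c\in(0,C)$ at which $\inf_hL_{\infty,h}(r)>\kappa\,\psi(c)$.
\end{theorem}

Proof in Appendix~\ref{app:unknown}. The schedule $r^\circ$ is also Sybil-proof for rational provers, even if duplicate proofs are free, because $j\,r^\circ(x+j)$ is maximized over positive integers at $j=1$.

\subsection{One-off attacks}

A protocol may fear both a persistent adversary and a surprise attack. To leading order, protection from the first adds nothing to the cost of protection from the second.

\begin{theorem}[One schedule for both threat models]\label{thm:both}
Let $C\to\infty$ and $n/\ln C\to\infty$, with $\tau$ bounded away from $0$ and $1$. There are a schedule $r$ and a symmetric Nash equilibrium $\mbs$ of the game without an adversary such that
\[
\max\bigl\{L_{\infty,h}(r),\ \ell(r,\mbs)\bigr\}\le(1+o(1))\,\frac{\ln C}{\tau}.
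\]
Every payment rule $p$ and Nash equilibrium $\mbs$ have $\ell(p,\mbs)\ge(1-o(1))\ln(C)/\tau$.
\end{theorem}

Proof in Appendix~\ref{app:both}. The schedule is the sum of two parts. One is a jackpot of the form above. The other is a fee of slightly more than $1$ per proof, which tapers off once about $\ln(C)/\tau$ proofs have arrived.

\subsection{General penalties}

A protocol may need proofs of several blocks, or proofs from at least three of five proof systems. Suppose there are $m$ tasks. Task $j$ has its own $a+h$ provers, each with cost $c_j>0$, and the adversary controls $a$ of them. If $x_j$ proofs arrive for task $j$, the penalty is $\Phi(x)$, where $\Phi:\N^m\to[0,C]$ is nonincreasing in each coordinate and $\N=\{0,1,\dots\}$. Payments are nonnegative and may depend on all deliveries. Steady states and loss are defined as before.

\begin{theorem}[Every bounded monotone penalty]\label{thm:general}
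Fix $m$, $\Phi$ and the costs. As $\min\{a,h\}\to\infty$, the optimal loss converges to
\[
V=\min_{\theta\in\R_{\ge0}^m}\Bigl\{\sum_jc_j\theta_j+\E\,\Phi(Z_\theta)\Bigr\},
\]
where $Z_\theta$ has independent $\Poi(\theta_j)$ coordinates. The limit is attained by a rule that pays only deliverers, depends only on the delivery counts, and does not depend on $a$ or $h$.
\end{theorem}

Proof in Appendix~\ref{app:general}. The rule pays each deliverer its marginal contribution, averaged along a path from the target Poisson supply to the realized supply.

\section{Discussion}

In the one-off model, security rests on the fraction of identities that are honest. Once provers respond to incentives, it rests on their number. An open system cannot control that fraction, but it may well attract a few dozen independent operators.

Several questions remain. Theorem~\ref{thm:exact} is exact for schedules, and we do not know the exact optimum over all payment rules for finite $a$ and $h$. Our lower bounds do not cover stake, reputations carried across slots, or repeated attempts within one slot. They also concern the worst equilibrium, so they leave open what a designer who selects the equilibrium could achieve.

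\subsection{Recommendations to practitioners}

\begin{remark}[\textbf{Pay much more when few proofs arrive}]
Take $C=10^6$, unlimited Sybils and $100$ honest provers. Every lottery loses more than $1400$ per slot in its worst steady state. The Poisson schedule loses at most $17.2$, and no schedule loses less than $14.8$. Use $r^\circ$ when costs are unknown, and the schedule of Theorem~\ref{thm:both} when an individual slot must also survive a surprise.
\end{remark}

\begin{remark}[\textbf{Protect the jackpot}]
The largest total payout of $r^*$ is $r^*(1)=(C-1)/\ln C$. A party that could censor competing proofs would collect it, as would a cartel of all potential provers. Censorship-resistant submission and open entry are therefore essential. The guarantee also uses risk neutrality, since provers must value rare large rewards. By Lemma~\ref{lem:jackpot}, every rule with logarithmic loss against a large adversary needs payouts of this order.
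\end{remark}

\section{Conclusion}

Honest provers who respond to an adversary can be driven away by it, but they can also be paid to correct it. The Poisson schedule makes the protocol's cost an affine function of the reward for entry. In a large market this holds the loss to $1+\ln C$, whatever the adversary's share of the identities, and no nonnegative payment rule does better.

\appendix
\section{Section 3 Appendices}

\subsection{Proof of Lemma~\ref{lem:jackpot}}\label{app:jackpot}

We identify a delivery vector with its set of deliverers. We first find a random set that no outsider wants to join, using the minimax argument for stable lotteries~\cite{cheng}. Let $m=\lfloor4P\rfloor$. For $|S|\le m$, let $v(S,i)=p_i(S\cup\{i\})$ if $i\notin S$, and $v(S,i)=0$ otherwise.

Given any distribution on provers, draw $i_0,\dots,i_m$ independently from it and put $S_j=\{i_l:l\ne j\}$. The sum $\sum_jv(S_j,i_j)$ adds up payments to distinct provers at the single outcome $\{i_0,\dots,i_m\}$, so it is at most $P$. By symmetry, $\E\,v(S_0,i_0)\le P/(m+1)\le1/4$. The minimax theorem now gives a distribution on sets $S$ with $\E\,v(S,i)\le1/4$ for every $i$.

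Draw $N=\lceil12P\ln(n+1)\rceil$ sets from this distribution. Since $v\in[0,P]$, the Chernoff bound shows that the sample average of $v(\cdot,i)$ exceeds $1/2$ with probability at most $e^{-N/(12P)}\le1/(n+1)$. Some sample therefore has average at most $1/2$ for all $i$. Its union has at most $mN\le a$ members. Choose $A$ to contain that union.

Let the adversary stay silent with probability $1/(2P)$, and otherwise deliver a uniformly chosen set from the sample. Let no honest prover deliver. Delivering would raise an honest prover's expected payment by at most $P/(2P)+1/2=1$, so this is a steady state. Its cost is at least $C/(2P)$. \qed

\subsection{Proofs of Lemma~\ref{lem:capped} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:capped}]
We construct a social equilibrium in the sense of Debreu~\cite{debreu}. For $\mbs\in[0,1]^n$ let
\[
z(\mbs)=\min\Bigl\{1,\frac{\eps+\sum_js_j}{a+1}\Bigr\},\qquad
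\Delta_i(\mbs)=\E_{\mbd_{-i}\sim\mbs_{-i}}\bigl[p_i(1,\mbd_{-i})-p_i(0,\mbd_{-i})\bigr]-c_i .
\]
Let $B_i(\mbs)$ be $\{z(\mbs)\}$, $[0,z(\mbs)]$ or $\{0\}$ according as $\Delta_i(\mbs)$ is positive, zero or negative. Both $z$ and $\Delta_i$ are continuous, so $\prod_iB_i$ has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $\mbs$, which satisfies (i).

If $s_i>0$, then $\Delta_i\ge0$. Payments are nonnegative, so $\E\,p_i(\mbd)\ge s_i\,\E\,p_i(1,\mbd_{-i})\ge c_is_i$. This proves (ii). If $z=1$, everybody is best responding. If $z<1$, a prover who is not best responding has $\Delta_i>0$ and hence $s_i=z$. Since $(a+1)z>\lambda$, there are at most $a$ such provers.
\end{proof}

We will twice use the following identity, which follows by differentiation. For $N\ge2$ and $C>1$,
\begin{equation}\label{eq:min}
\min_{z\in[0,1]}\bigl\{Nz+C(1-z)^N\bigr\}=1+(N-1)\bigl(1-C^{-1/(N-1)}\bigr).
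\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is part of Theorem~\ref{thm:exact}. For the lower bound, fix $p$ and take $\mbs$ from Lemma~\ref{lem:capped}. Choose $A$ to contain every prover who is not best responding. Then $\mbs$ is a steady state, with expected payments at least $\lambda\ge(a+1)z-\eps$.

If $z<1$, concavity gives $\ln(1-s_i)\ge(s_i/z)\ln(1-z)$, and so
\[
\Pr[X=0]\ge(1-z)^{\lambda/z}\ge(1-z)^{a+1}.
\]
The outer inequality is trivial if $z=1$. The cost is therefore at least $(a+1)z+C(1-z)^{a+1}-\eps$. Apply~\eqref{eq:min} and let $\eps\to0$.
\end{proof}

\subsection{Tools for schedules}\label{app:tools}

\begin{lemma}\label{lem:small}
Let the common cost be $c>0$. If $L_{\infty,h}(r)<\infty$ for some $h$, then $r(x)<c$ for infinitely many $x$.
\end{lemma}

\begin{proof}
Otherwise, for all large $n$, it is a steady state for everybody to deliver. Its cost is at least $cn$.
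\end{proof}

\begin{lemma}\label{lem:multiplier}
Let $f$ and $g$ be real functions on a set, with $g$ negative somewhere. Suppose that every finitely supported distribution with $\E g\le0$ has $\E f\le0$. Then $f\le\theta g$ everywhere for some $\theta\ge0$.
\end{lemma}

\begin{proof}
Point masses show that $f\le0$ wherever $g\le0$. Let $\theta=\inf\{f(u)/g(u):g(u)<0\}\ge0$. Then $f\le\theta g$ wherever $g\le0$. If $g(v)>0>g(u)$, the mixture of $u$ and $v$ with $\E g=0$ shows that $f(v)/g(v)\le f(u)/g(u)$. Taking the infimum over $u$ gives $f(v)\le\theta g(v)$.
\end{proof}

Finally we record a telescoping identity. Let $\varphi(x)=x+C\cdot\one\{x=0\}$. Given a number $L$ and a real sequence $\rho(1),\rho(2),\dots$, put
\[
G(x)=\varphi(x)+x\rho(x)-L,
\]
where $x\rho(x)$ is read as $0$ at $x=0$. If $\rho=r-1$, then $G=K_r-L$. Whenever $(x+1)w(x+1)=b(x)w(x)$ for all $x$,
\begin{equation}\label{eq:telescope}
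\sum_{x=0}^Nw(x)\bigl(\varphi(x)-L\bigr)=w(N)b(N)\rho(N+1)+\sum_{x=0}^Nw(x)\bigl[G(x)-b(x)\rho(x+1)\bigr].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:poisson}}\label{app:poisson}

Let $K$ be the expected cost of $r^*$ in a steady state. By~\eqref{eq:identity} and Lemma~\ref{lem:competition}, $K\le1+(\ln C)(1+K/h)$. Rearranging gives the upper bound.

Now suppose that $L:=\inf_hL_{\infty,h}(r)\le1+\ln C$, and let $\rho=r-1$. By Lemma~\ref{lem:small}, $\rho$ is negative infinitely often. Take any finitely supported distribution of $X$ with $\E\rho(X+1)\le0$. For every $h$ and all large $a$, it is a steady state for the adversary to deliver $X$ proofs while honest provers deliver none. Hence $\E G(X)\le0$. Lemma~\ref{lem:multiplier} gives $\theta\ge0$ such that
\[
\sigma(x):=\theta\rho(x+1)-G(x)\ge0\qquad\text{for all }x\ge0 .
\]
Since $G(0)=C-L>0$, we have $\theta>0$.

Apply~\eqref{eq:telescope} with $b\equiv\theta$ and the $\Poi(\theta)$ probabilities as weights. Letting $N\to\infty$ along values with $\rho(N+1)<0$ gives
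\[
\theta+Ce^{-\theta}+\E\,\sigma(\Poi(\theta))\le L\le1+\ln C .
\]
But $\theta+Ce^{-\theta}\ge1+\ln C$, with equality only at $\theta=\ln C$. Thus $\theta=\ln C$, $L=1+\ln C$ and $\sigma\equiv0$. So $r$ satisfies~\eqref{eq:identity}, which determines $r(1),r(2),\dots$ in turn. Hence $r=r^*$. \qed

\subsection{Proof of Theorem~\ref{thm:learning}}\label{app:learning}

Let $U_i=\sum_tu_i(\mbd^t)$, so that $\sum_tg_i^t=\Reg_i+U_i$ and $\sum_{i\in H}U_i\le K_T$. Let $X_t$ be the number of proofs in slot $t$. For honest $i$ we have $r^*(X_t+1)\le1+g_i^t$. Summing~\eqref{eq:identity} over slots and averaging over $H$ gives
\[
K_T\le(1+\theta)T+\frac\theta h\Bigl(\sum_{i\in H}\Reg_i+K_T\Bigr),
\]
which is (i).

For (ii) we use the usual analysis of projected gradient ascent~\cite{zinkevich}. Let $R=r^*(1)=(C-1)/\theta\ge1$ and $\eta=\eps/R$. Summing $(1-s_i^{t+1})^2\le(1-s_i^t-\eta g_i^t)^2$ over $t$ gives
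\[
\sum_t(1-s_i^t)g_i^t\le\frac1{2\eta}+\frac\eta2\sum_t(g_i^t)^2 .
\]
Given the past, the coin of prover $i$ is independent of $\mbd^t_{-i}$. The left side therefore has expectation $\E\,\Reg_i$. Since $-1\le g_i^t\le R$, we have $(g_i^t)^2\le R|g_i^t|\le R(g_i^t+2)$. Hence
\[
\E\,\Reg_i\le\frac R{2\eps}+\frac\eps2\,\E[\Reg_i+U_i]+\eps T .
\]
Sum over $H$ and use $1-\eps/2\ge1/2$ to get $\sum_{i\in H}\E\,\Reg_i\le hR/\eps+\eps\,\E K_T+2h\eps T$. Substituting into (i), with $\theta R\le C$, proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:interactive}}\label{app:interactive}

A \emph{plan} for a prover specifies its messages, and whether it intends to deliver, as functions of the messages it has received. Consider the following finite game. Each prover chooses a plan, and $H$ is drawn independently and uniformly. Everybody sends the messages in its plan. Only provers in $H$ act on an intention to deliver. The payoff of prover $i$ is its expected utility conditional on $i\in H$.

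Take a mixed Nash equilibrium of this game. Let the adversary run each corrupted prover's equilibrium strategy but never deliver. By construction, the honest provers are in equilibrium against this adversary.

Let $I$ be the set of provers who intend to deliver. The messages do not depend on $H$, so $I$ is independent of $H$. Never delivering gives nonnegative utility, so expected payments are at least $\E|I\cap H|=\tau\,\E|I|$. Put $z=\min\{1,|I|/(a+1)\}$. Then $\tau|I|\ge\tau az=(1-\tau)hz$, and
\[
\Pr[I\cap H=\emptyset\mid I]=\prod_{j=0}^{h-1}\max\Bigl\{0,1-\frac{|I|}{n-j}\Bigr\}\ge(1-z)^h .
\]
The expected cost is thus at least $(1-\tau)\,\E[hz+C(1-z)^h]$. Apply~\eqref{eq:min}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\noindent\textbf{Step 1: estimates for $\Lambda$.}
The recursion for $w_k$ gives $\E Z_{\theta,k}=\E\,b_k(Z_{\theta,k})\le\theta$, with equality at $k=0$. Also $w_k(x)\ge w_{h+1}(x)=\binom hx(\theta/h)^x$, so $\Pr[Z_{\theta,k}=0]\le(1+\theta/h)^{-h}$, with equality at $k=h+1$. Therefore
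\[
\max\bigl\{\theta,\ C(1+\theta/h)^{-h}\bigr\}\le\Lambda(\theta)\le\theta+C(1+\theta/h)^{-h}.
\]
The right side has minimum $U<C$, at $\theta=h(C^{1/(h+1)}-1)$. The function $\Lambda$ is continuous, tends to $C$ as $\theta\to0$, and tends to infinity with $\theta$. So its minimum is attained and lies in $[U/2,U]$.

\medskip\noindent\textbf{Step 2: a pointwise inequality.}
For $\theta>0$ and a number $L$, write $S_k(N)=\sum_{x\le N}w_k(x)(\varphi(x)-L)$. Thus $L\ge\Lambda(\theta)$ if and only if $S_k(\infty)\le0$ for all $k$. Let $k^*$ be the least $N\in\{0,\dots,h\}$ with $S_{h+1}(N)\le0$, if there is one. Call $(\theta,L)$ \emph{admissible} if $k^*$ exists and $S_{k^*}(\infty)\le0$. If $L\ge\Lambda(\theta)$, the pair is admissible, because $S_{h+1}(h)=S_{h+1}(\infty)$.

Suppose $(\theta,L)$ is admissible. Since $k^*\le h$, every $b_{k^*}(x)$ is positive, and we can define $\rho$ recursively by
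\begin{equation}\label{eq:recursion}
b_{k^*}(x)\,\rho(x+1)=G(x)=\varphi(x)+x\rho(x)-L\qquad(x\ge0).
\end{equation}
By~\eqref{eq:telescope}, $\rho(N+1)$ has the sign of $S_{k^*}(N)$. For $N\le k^*$ we have $S_{k^*}(N)=S_{h+1}(N)$, so $\rho(N+1)>0$ for $N<k^*$. For $N\ge1$, the increment $S_{k^*}(N)-S_{k^*}(N-1)$ has the sign of $N-L$, so $S_{k^*}$ first falls and then rises. Hence for $N\ge k^*$,
\[
S_{k^*}(N)\le\max\{S_{k^*}(k^*),S_{k^*}(\infty)\}\le0,
\]
and $\rho(N+1)\le0$. These signs and~\eqref{eq:recursion} imply
\begin{equation}\label{eq:certificate}
G(x)\le\theta(1-y/h)\,\rho(x+1)\qquad\text{whenever }0\le y\le\min\{x,h\}.
\end{equation}
In particular, $G(x)\le b_k(x)\rho(x+1)$ for all $k$ and $x$. By~\eqref{eq:telescope}, $S_k(N)\le0$ for all $k$ and all $N\ge k^*$. We conclude that \emph{$(\theta,L)$ is admissible if and only if $L\ge\Lambda(\theta)$.}

\medskip\noindent\textbf{Step 3: the schedule.}
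Let $\theta$ minimize $\Lambda$, let $L=\Lambda(\theta)$, and set $r=\max\{0,1+\rho\}$ with $\rho$ from~\eqref{eq:recursion}. We claim that
\begin{equation}\label{eq:truncated}
K_r(x)-L\le\theta(1-y/h)\bigl(r(x+1)-1\bigr)\qquad\text{whenever }0\le y\le\min\{x,h\}.
\end{equation}
If $x=0$ or $\rho(x)\ge-1$, the left side is $G(x)$, and the claim follows from~\eqref{eq:certificate} and $r-1\ge\rho$. Otherwise the left side is $-L\le-\theta$, and the right side is at least $-\theta$.

In a steady state, let $Y$ be the number of honest deliveries. Summing~\eqref{eq:steady} over $i$ with $b=1$ gives $\E[(h-Y)(r(X+1)-1)]\le0$. Taking expectations in~\eqref{eq:truncated} shows that $\E K_r(X)\le L$. Hence $L_{\infty,h}(r)\le\min_\theta\Lambda(\theta)$.

\medskip\noindent\textbf{Step 4: no schedule is better.}
Let $r$ be any schedule, and now put $L=L_{\infty,h}(r)$ and $\rho=r-1$. By Step 1 we may assume $L<C$. By Lemma~\ref{lem:small}, $\rho$ is negative infinitely often. Let $\Omega$ be the set of pairs $(x,y)$ with $0\le y\le\min\{x,h\}$ such that $y=0$ or $\rho(x)\ge0$.

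Take a finitely supported distribution on $\Omega$ with $\E[(1-y/h)\rho(x+1)]\le0$. Fix a large set $A$. Given $(x,y)$, let a uniformly random set of $y$ honest provers deliver, together with $x-y$ corrupted ones. An honest prover gains $\E[(1-y/h)\rho(x+1)]\le0$ by always delivering, and $-\E[(y/h)\rho(x)]\le0$ by never delivering. So this is a steady state, and $\E G(x)\le0$. By Lemma~\ref{lem:multiplier}, there is $\theta\ge0$ for which the inequality in~\eqref{eq:certificate} holds on $\Omega$. As $G(0)=C-L>0$, we have $\theta>0$.

It remains to show that $(\theta,L)$ is admissible. We claim that if $N\le h$ and $S_{h+1}(j)>0$ for all $j\le N$, then $N<h$ and $\rho(N+1)>0$. By induction, $\rho(1),\dots,\rho(N)$ are positive, so $(x,x)\in\Omega$ for all $x\le N$. Then~\eqref{eq:telescope} gives
\[
0<S_{h+1}(N)\le w_{h+1}(N)\,\theta(1-N/h)\,\rho(N+1),
\]
which proves the claim. It follows that $k^*$ exists and that $(x,x)\in\Omega$ for $x<k^*$. Using these pairs for $x<k^*$, and the pairs $(x,0)$ for $x\ge k^*$, we get $G(x)\le b_{k^*}(x)\rho(x+1)$ for all $x$. By~\eqref{eq:telescope}, $S_{k^*}(N)<0$ for each of the infinitely many $N$ with $\rho(N+1)<0$. Hence $S_{k^*}(\infty)\le0$, and Step 2 gives $L\ge\Lambda(\theta)$. \qed

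\subsection{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

\noindent\textbf{Upper bound.}
In a steady state, let $W=r^\circ(X+1)$, let $w=\E W$, and let $K$ be the expected cost. In every outcome,
\[
K_{r^\circ}(X)\le(X+1)Ce^{-X}=eW\ln(C/W).
\]
By concavity, $K\le ew\ln(C/w)$. If $w\le c$, then $K\le e\psi(w)\le e\psi(c)$, because $\psi$ is increasing on $(0,C]$. If $w>c$, Lemma~\ref{lem:competition} gives $K\le e(c+K/h)\ln(C/c)$. Rearranging proves the bound.

\medskip\noindent\textbf{Lower bound.}
Suppose that $\inf_hL_{\infty,h}(r)\le\kappa\psi(c)$ for every common cost $c\in(0,C)$, where $\gamma:=\kappa/e<1$. By Lemma~\ref{lem:small}, $\liminf_xr(x)=0$.

If $r(x+1)<c<C$, it is a steady state for the adversary to deliver exactly $x$ proofs while honest provers deliver none. Letting $c$ decrease to $r(x+1)$, and setting $\psi(0)=0$, we obtain
\begin{equation}\label{eq:ratio}
K_r(x)\le\kappa\,\psi(r(x+1))\qquad\text{whenever }r(x+1)<C .
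\end{equation}
Since $K_r(0)>0$, induction shows that $r$ is positive everywhere. Put $v_x=1+\ln(C/r(x))$ and $M_x=\max\{1,v_x\}$. The sequence $M_x$ is unbounded. If $x\ge1$ and $v_{x+1}>1$, then~\eqref{eq:ratio} and the inequality $\ln u\le u/e$ give
\begin{equation}\label{eq:growth}
v_{x+1}-v_x\le\ln\frac{\kappa v_{x+1}}x\le\frac{\gamma\,v_{x+1}}x .
\end{equation}
Hence $M_{x+1}\le M_x/(1-\gamma/x)$ for all $x\ge1$, and so $M_x=O(x^\gamma)=o(x)$. The logarithm in~\eqref{eq:growth} is therefore negative for all large $x$ with $v_{x+1}>1$. It follows that $M_{x+1}\le M_x$ for all large $x$, which contradicts unboundedness. \qed

\subsection{Proof of Theorem~\ref{thm:both}}\label{app:both}

Let $\lambda=\ln(C)/\tau$, $\eps=\lambda^{-1/4}$ and $\theta=\lambda/(1-2\eps)$. We may assume $\eps<1/2$. Write $q=q_\theta$ and define
\[
f(x)=\min\{1+\eps,\ q(x)\},\qquad r(x)=Ce^{-\theta}q(x)+f(x).
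\]

\noindent\textbf{Steady states.}
We claim that $xf(x)\le1+\theta f(x+1)$ for $x\ge1$. If $q(x+1)\le1+\eps$, this follows from~\eqref{eq:q}. Otherwise $q(x)>q(x+1)>1+\eps$, and~\eqref{eq:q} gives $x\le\theta+1/q(x)$. Multiplying by $1+\eps$ proves the claim. Together with~\eqref{eq:q}, it gives for all $x\ge0$
\begin{equation}\label{eq:hybrid}
K_r(x)\le Ce^{-\theta}\bigl(1+\theta q(x+1)\bigr)+1+\theta f(x+1)\le2+\theta r(x+1).
\end{equation}
The schedule $r$ is nonincreasing, so Lemma~\ref{lem:competition} yields $L_{\infty,h}(r)\le(2+\theta)/(1-\theta/h)=(1+o(1))\lambda$.

\medskip\noindent\textbf{An equilibrium without the adversary.}
By~\eqref{eq:q}, $q(x)\ge(\theta/x)q(x+1)$ and $q(x)\ge1/x$. For $x\le(1-\eps)\theta$, iterate the first inequality up to $\lfloor(1-\eps/2)\theta\rfloor$ and then use the second:
\[
q(x)\ge\frac1\theta\exp\Bigl(\frac\eps2\Bigl(\frac{\eps\theta}2-1\Bigr)\Bigr)\longrightarrow\infty .
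\]
So for large $C$ we have $r(x)\ge1+\eps$ throughout this range. Chebyshev's inequality gives
\[
\Pr\bigl[1+\Bin(n-1,\lambda/n)>(1-\eps)\theta\bigr]\le\frac\lambda{(\eps\theta-1)^2}=O(\eps^2).
\]
Thus $\E\,r(1+\Bin(n-1,s))>1$ at $s=\lambda/n$. By continuity, either this expectation equals $1$ at some larger $s$, or it exceeds $1$ at $s=1$. In both cases there is a symmetric Nash equilibrium with $s\ge\lambda/n$.

\medskip\noindent\textbf{One-off loss.}
Under any one-off attack on this equilibrium, $X\ge Y$ with $Y\sim\Bin(h,s)$ and $hs\ge\ln C$. So $\E\,t^X\le e^{-(1-t)\ln C}$ for $t\in[0,1]$. Since $\theta-\ln C\ge\theta-\lambda=2\eps\theta$,
\[
\E\,q(X+1)\le\int_0^1e^{(\theta-\ln C)(1-t)}\,dt\le\frac{e^\theta}{2\eps\theta C}.
\]
By~\eqref{eq:hybrid}, $\ell(r,\mbs)\le2+1/(2\eps)+(1+\eps)\theta=(1+o(1))\lambda$.

\medskip\noindent\textbf{Lower bound.}
This is the two-attack argument of BNW. Fix $p$ and a Nash equilibrium $\mbs$, and assume $\ell:=\ell(p,\mbs)\le\lambda$. An adversary that follows $\mbs$ shows that $\sum_is_i\le\ell$. Now let the adversary silence the $a$ provers with the largest $s_i$. The remaining probabilities sum to at most $\tau\ell$, and each is at most $\ell/(a+1)=o(1)$. Hence $\ell\ge C\exp(-(1+o(1))\tau\ell)$. Since $\ln\ell\le\ln\lambda=o(\ln C)$, we get $\ell\ge(1-o(1))\lambda$. \qed

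\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\noindent\textbf{Upper bound.}
The objective defining $V$ is continuous and tends to infinity with $\|\theta\|_1$, so it has a minimizer $\theta$. For $x\in\N^m$ and $t\in[0,1]$, let $W_t^x$ have independent coordinates, the $j$th being the sum of independent $\Bin(x_j,t)$ and $\Poi((1-t)\theta_j)$ variables. Thus $W_1^x=x$, and $W_0^x$ is distributed as $Z_\theta$. With $e_j$ the $j$th unit vector, define
\[
r_j(x+e_j)=\int_0^1\E\bigl[\Phi(W_t^x)-\Phi(W_t^x+e_j)\bigr]\,dt\ \in[0,C].
\]
When the delivery counts are $x$, pay $r_j(x)$ to each deliverer of task $j$.

Let $D_j\Phi(x)=\Phi(x+e_j)-\Phi(x)$. Because $\Phi$ is bounded, we may differentiate the binomial and Poisson probabilities term by term:
\[
\frac d{dt}\,\E\,\Phi(W_t^x)=\sum_{j:\,x_j>0}x_j\,\E\,D_j\Phi\bigl(W_t^{x-e_j}\bigr)-\sum_j\theta_j\,\E\,D_j\Phi(W_t^x).
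\]
Integrating over $[0,1]$ gives the analogue of~\eqref{eq:identity}:
\begin{equation}\label{eq:multi}
\Phi(x)+\sum_{j:\,x_j>0}x_jr_j(x)=\E\,\Phi(Z_\theta)+\sum_j\theta_j\,r_j(x+e_j).
\end{equation}
In particular, $x_jr_j(x)\le M:=C(1+\|\theta\|_1)$ whenever $x_j>0$.

In a steady state, let $X$ be the vector of counts and $Y_j\le X_j$ the number of honest deliveries for task $j$. Summing~\eqref{eq:steady} with $b=1$ over the provers of that task gives $\E[(h-Y_j)(r_j(X+e_j)-c_j)]\le0$. Therefore
\[
h\,\E\bigl[r_j(X+e_j)-c_j\bigr]\le\E\bigl[(X_j+1)\,r_j(X+e_j)\bigr]\le M .
\]
By~\eqref{eq:multi}, the loss is at most $V+\|\theta\|_1M/h$.

\medskip\noindent\textbf{Lower bound.}
Fix any payment rule, and apply Lemma~\ref{lem:capped} with $\eps=1$ to all $m(a+h)$ provers. Its proof does not depend on the number of provers. At most $a$ provers in total fail to best respond, so the adversary can corrupt them all, and $\mbs$ is a steady state.

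Let $\lambda_j$ be the expected number of deliveries for task $j$, and let $\lambda=\sum_j\lambda_j$. Expected payments are at least $\sum_jc_j\lambda_j$. If this is at least $C$, we are done, since $V\le\Phi(0)\le C$. Otherwise $\lambda\le B:=C/\min_jc_j$. Le Cam's inequality~\cite{lecam} states that a sum of independent Bernoulli variables with means $s_i$ is within total variation distance $\sum_is_i^2$ of the Poisson variable with the same mean. Applied to each task, it shows that $X$ is within distance $\sum_is_i^2\le B(B+1)/(a+1)$ of $Z_{(\lambda_1,\dots,\lambda_m)}$. The cost is therefore at least
\[
\sum_jc_j\lambda_j+\E\,\Phi\bigl(Z_{(\lambda_1,\dots,\lambda_m)}\bigr)-\frac{CB(B+1)}{a+1}\;\ge\;V-\frac{CB(B+1)}{a+1}.
\]
Both bounds converge to $V$. \qed

\end{document}
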